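# How Much of a Theory's Failure Can a Small Anomaly Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anomalies are useful because they are small. I ask what their smallness costs. The margin of an anomaly is the prediction error needed to explain it away, and I compare the best margin available from $n$ menus with the overall misspecification of logit expected utility. For lotteries over $J$ prizes, the worst-case ratio of the two follows a staircase: it converges to $1/k$ whenever $n^{k-1}\ll J\ll n^k$. For fixed $n$, the ratio is asymptotic to $\log(n-1)/\log J$. It improves to $\log n/\log J$ if choices derive from a value function, so that assumption is worth exactly one menu. If behavior respects stochastic dominance, the same laws hold with $J$ replaced by the reciprocal of the theory's relative error, however many prizes there are. By contrast, if behavior follows cumulative prospect theory, three menus reveal the entire failure.

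## 1 Introduction

The Allais paradox needs only two menus of lotteries to refute expected utility (Allais, 1953). Mullainathan and Rambachan (2023) propose to produce such examples by machine. They define an anomaly as a minimal dataset that a theory cannot fit. They then let a falsifier search a predictive algorithm for $n$ observations on which the theory does badly, starting from small $n$. This paper asks what the falsifier gives up by keeping $n$ small. If a theory is badly wrong, must some small anomaly show that it is badly wrong?

Consider an individual who makes logit choices and values a lottery at its expected utility plus its entropy. On 1,024 prizes, every expected utility model misses her log-odds on some menu by at least $10\log 2$. Yet any two menus can be fitted to within $\log 2$. Suppose a predictive algorithm recovers her log-odds exactly but is only known to be accurate to within $2\log2$. It then refutes expected utility, but it cannot certify any two-menu anomaly.

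I call the best margin available from $n$ menus, divided by the theory's overall misspecification, the *share* that $n$ menus reveal. In the example it is one tenth. The main contribution is to determine the worst-case share asymptotically, with exact constants. There are three findings.

First, the share rises in steps. On $J$ prizes, it tends to $1/2$ when $\sqrt J\ll n\ll J$, to $1/3$ when $J^{1/3}\ll n\ll\sqrt J$, and so on. In the limit, a falsifier with $J^{0.99}$ menus has no better guarantee than one with $J^{0.51}$.

Second, for fixed $n$ the share is asymptotic to $\log(n-1)/\log J$. Among behaviors generated by a value function over lotteries, it is asymptotic to $\log n/\log J$. The individual above is therefore asymptotically the hardest of her kind to expose.

Third, for monetary lotteries the number of prizes drops out. Suppose behavior respects stochastic dominance and the theory misses by a fraction $\delta$ of the largest log-odds. Then both laws hold with $1/\delta$ in place of $J$.

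The closest work in economics is Chambers and Echenique (2025). They show that a preference satisfying reduction of compound lotteries up to $\varepsilon$ has a representation within $(J-1)\varepsilon$ of expected utility. Their errors are measured in probability units, and they do not vary the size of the test. Fudenberg et al. (2022) measure how much predictable variation a theory captures, and Echenique and Tserenjigmid (2026) compare paired tests of the Allais paradox under noise.

The closest mathematics concerns approximately linear functions. Logarithmic growth in the dimension goes back to Kalton (1978) and Ribe (1979). Brudnyi and Kalton (2000, Theorem 3.6) find the sharp asymptotic constant for approximately midpoint-affine functions on a simplex. Their theorem already gives the leading term of my result for two menus and a continuous value function. Dilworth, Howard and Roberts (2002) solve the one-sided problem of $n$-point approximate convexity. Applied to a value function and to its negative, their theorem determines the share within a factor of two, which is too coarse to show whether there are steps.

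The examples in Section 3 are adapted from this literature. What is new, to my knowledge, is the matching guarantees. They close the factor of two, cover behavior that has no value function, and extend to monetary lotteries. Further afield, no-dimensional Helly theorems (Adiprasito et al., 2020; Ivanov, 2026) compare local and global fit up to an additive error that scales with a bound on the parameters. The comparison here is multiplicative and needs no such bound.

## 2 The Margin of an Anomaly

### 2.1 Behavior and theory

There are $J$ prizes $z_1<\dots<z_J$. A lottery is a probability vector $p\in\mathbb R^J$, and $e_j$ pays $z_j$ for sure. A menu is an ordered pair of lotteries.

A *behavior* is a bounded function $g$ on menus with $g(p,q)=-g(q,p)$, interpreted as the log-odds of choosing $p$ over $q$. Write $\|g\|$ for its supremum norm. The behavior is *value-based* if $g(p,q)=V(p)-V(q)$ for some function $V$. I assume no continuity.

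The theory is expected utility with logit noise, the specification that Mullainathan and Rambachan implement. Its allowable functions are $(p,q)\mapsto u\cdot(p-q)$ for $u\in\mathbb R^J$. A finite set of menus, with the values of $g$ on them, is an *anomaly* if no allowable function fits it but every proper subset can be fitted.

**Definition 2.1.** The *margin* of menus $(p_1,q_1),\dots,(p_n,q_n)$ is
$$\min_u\max_{i\le n}\,|g(p_i,q_i)-u\cdot(p_i-q_i)|.$$
Let $A_n(g)$ be the supremum of the margin over all choices of $n$ menus. The theory's *misspecification* is
$$A_\infty(g)=\inf_u\sup_{p,q}\,|g(p,q)-u\cdot(p-q)|.$$

A dataset stays incompatible with the theory under every perturbation of size $\varepsilon$ exactly when its margin exceeds $\varepsilon$. The quantity $A_n$ is also the value of the falsifier's max-min program with absolute loss on log-odds, when the falsifier may weight its $n$ menus.

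Adding an allowable function to $g$ changes no $A_n$. Also, $|A_n(g)-A_n(g')|\le\|g-g'\|$.

### 2.2 Balanced lists

For a nonnegative vector $a$, let $|a|$ be the sum of its coordinates. A *weighted menu* is a pair $(a,b)$ of nonnegative vectors with $|a|=|b|$. Its *mass* is $|a|$. Its *score* is $|a|\,g(a/|a|,b/|b|)$, or zero if its mass is zero. A list of weighted menus is *balanced* if $\sum_i a_i=\sum_i b_i$. Masses and scores add over a list, and every allowable function gives a balanced list a score of zero.

**Proposition 2.1.**

i. $A_n$ is the supremum of the score over balanced lists of at most $n$ weighted menus with total mass one.

ii. $A_\infty=A_J$, and the infimum defining $A_\infty$ is attained.

iii. Every dataset with positive margin contains an anomaly with the same margin.

These facts follow from linear programming duality and Helly's theorem. By part (iii), a positive $A_n$ is the best margin among anomalies with at most $n$ menus. Appendix A contains all proofs omitted from the text.

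### 2.3 A benchmark

Small anomalies lose nothing against the best-known alternative to expected utility. Fix a reference prize $z_o$, values $v_1<\dots<v_J$, and weighting functions $w^\pm\colon[0,1]\to[0,1]$. Cumulative prospect theory (Tversky and Kahneman, 1992) sets
$$V(p)=\sum_{j>o}(v_j-v_{j-1})\,w^+(p_j+\dots+p_J)-\sum_{i<o}(v_{i+1}-v_i)\,w^-(p_1+\dots+p_i).$$

**Proposition 2.2.** For this value function, $A_3=A_\infty$, and it suffices to use lotteries over $z_1,z_o,z_J$. If there are no losses ($o=1$), then $A_2=A_\infty$, and it suffices to use lotteries over $z_1,z_J$.

A researcher who turns to a predictive algorithm, however, does not know which alternative is true. She needs a guarantee that holds for every behavior.

## 3 The Worst-Case Share

**Definition 3.1.** Let $\rho(n,J)$ be the infimum of $A_n(g)/A_\infty(g)$ over behaviors on $J$ prizes with $A_\infty(g)>0$. Let $\rho^V(n,J)$ be the same infimum over value-based behaviors.

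Clearly $\rho\le\rho^V$, and both equal one when $n\ge J$. Both are nonincreasing in $J$, since treating new prizes as copies of an old one preserves every $A_n$.

### 3.1 Main results

**Proposition 3.1 (Staircase).** Let $k\ge2$ and $n\ge4$ be integers, and let $m=\lfloor n/2\rfloor-1$. Then
$$\rho(n,J)\ \ge\ \frac1k\Big(1-4\sqrt{J/m^k}\Big).$$
If $J\ge n^{k-1}$, then also
$$\rho^V(n,J)\ \le\ \frac1{k-n^{k-1}/J}.$$
Hence, for fixed $k$, both shares converge to $1/k$ whenever $n^{k-1}/J\to0$ and $J/n^k\to0$.

**Proposition 3.2 (Few menus).**

i. There is an absolute constant $C$ such that, for $3\le n\le J$ and $L=\log J/\log(n-1)$,
$$\frac{\log(J-1)}{\log(n-1)}\ \le\ \frac1{\rho(n,J)}\ \le\ L+C\log(2+L).$$
Moreover, $\rho(2,J)=0$ for $J\ge3$.

ii. For $2\le n\le J$ and $t=\lceil\log_nJ\rceil$,
$$\frac{\log J}{\log n}\ \le\ \frac1{\rho^V(n,J)}\ \le\ t+3+\log_n(t+1).$$

In particular, for each fixed $n\ge2$, as $J\to\infty$,
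$$\rho(n+1,J)\ \sim\ \rho^V(n,J)\ \sim\ \frac{\log n}{\log J}.$$
This is the sense in which a value function is worth one menu.

### 3.2 Behaviors that are hard to expose

Three examples give the upper bounds on the shares. The first two use a common observation.

**Observation 3.1.** Suppose $V$ is concave, vanishes at every $e_j$, and satisfies $V(\sum_i\lambda_iq_i)\le c+\sum_i\lambda_iV(q_i)$ for all mixtures of $n$ lotteries. Let $\bar e$ be the uniform lottery. Then $A_n\le c$ and $A_\infty\ge V(\bar e)$.

For the first claim, take a balanced list $(\lambda_ip_i,\lambda_iq_i)_{i\le n}$ of mass one with common sum $r$. Then $\sum\lambda_iV(p_i)\le V(r)\le c+\sum\lambda_iV(q_i)$. For the second, give equal weights to the $J$ menus $(\bar e,e_j)$.

**Example: entropy.** Let $\psi(x)=x\log(1/|x|)$, with $\psi(0)=0$, and let $V(p)=H(p)=\sum_j\psi(p_j)$. Entropy terms of this kind appear in models of the utility of gambling (Luce et al., 2008). The standard mixing inequality for entropy gives $c=\log n$. Hence $A_n\le\log n$ and $A_\infty\ge\log J$. ▲

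**Example: description length.** Let
$$V(p)=\min_\ell\sum_jp_j\min\{\ell_j,k\},$$
where the minimum is over $\ell\in\{0,1,\dots,\infty\}^J$ with $\sum_jn^{-\ell_j}\le1$. This is the expected number of $n$-way questions needed to identify the prize, counting at most $k$ of them. It is a truncation of the extremal function of Dilworth, Howard and Roberts (2002).

The function is concave and vanishes at each $e_j$. Their argument gives $c=1$: if $\ell^i$ is optimal for $q_i$, then $\ell_j=1+\min_{i\le n}\ell^i_j$ is feasible for the mixture. Finally, $(k-\ell_j)^+\le n^{k-1-\ell_j}$, so $V(\bar e)\ge k-n^{k-1}/J$. Hence $A_n\le1$ and $A_\infty\ge k-n^{k-1}/J$. ▲

**Example: entropy after cancellation.** Let $g(p,q)=\sum_j\psi(p_j-q_j)$, which is the function of Ribe (1979). This individual cancels what the two lotteries have in common before comparing them.

Take a balanced list of $n$ menus with mass one, and put $c_{ij}=\lambda_i(p_{ij}-q_{ij})$. Each row of this matrix sums to zero, so the score is $\sum_{i,j}\psi(c_{ij})$. In column $j$, the positive entries and the absolute values of the negative entries have a common sum $\mu_j$, and $\sum_j\mu_j\le1$. The column contributes $\mu_j$ times the difference between the entropies of these two groups, once each is normalized. There are at most $n-1$ positive entries, so $A_n\le\log(n-1)$.

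For the other direction, pair each $e_j$ with the uniform lottery on the remaining prizes. These $J$ menus, equally weighted, show that $A_\infty\ge\log(J-1)$. ▲

### 3.3 Extracting a small anomaly from a large one

The guarantees start from a long balanced list with score near $A_\infty$. The idea is to cut it into short balanced lists by inserting auxiliary menus. Each auxiliary menu appears once in each order, so its scores cancel. If the short lists have total mass $K$, one of them scores at least about $A_\infty/K$ per unit of mass.

The familiar way to do this merges the menus into one grand average. Each unit of probability then travels from a first lottery to the average, and from there to a second lottery. This round trip costs the factor of two.

Instead, I place independent draws from the long list on a regular tree. The probability of each prize is sent directly from first lotteries to second lotteries a fixed distance away. The two opposite flows on an edge form an auxiliary menu, and conservation of flow at a vertex makes a short list balanced. Paths need only be long enough to reach somewhat more than $J$ draws.

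The construction explains both laws. A path through a vertex with $n$ edges can continue in $n-1$ ways, which produces $\log(n-1)$. Path lengths are integers, which produces the staircase. With a value function, a single menu can pair an incoming flow with an unrelated outgoing one, and the branching rises to $n$.

## 4 Monetary Lotteries

When the falsifier may choose payoffs freely, $J$ has no natural bound, and the guarantees of Section 3 tend to zero. Stochastic dominance restores a guarantee.

Call $g$ *monotone* if $g(p',q)\ge g(p,q)$ whenever $p'$ first-order stochastically dominates $p$. Then $\|g\|$ is the log-odds of choosing the best prize over the worst. For such behavior, it does not matter whether the theory requires increasing utility.

**Observation 4.1.** If $g$ is monotone, restricting $u$ to be nondecreasing changes none of the quantities $A_n(g)$ and $A_\infty(g)$.

**Definition 4.1.** Let $\sigma(n,\delta)$ be the infimum of $A_n(g)/A_\infty(g)$ over all $J$ and all monotone behaviors with $A_\infty(g)\ge\delta\|g\|>0$. Define $\sigma^V(n,\delta)$ likewise for monotone value-based behaviors.

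**Proposition 4.1.** Let $\delta\to0$.

i. Fix $k\ge2$. If $\delta n^{k-1}\to0$ and $\delta n^k\to\infty$, then $\sigma(n,\delta)$ and $\sigma^V(n,\delta)$ both converge to $1/k$.

ii. For fixed $n\ge2$,
$$\sigma(n+1,\delta)\ \sim\ \sigma^V(n,\delta)\ \sim\ \frac{\log n}{\log(1/\delta)}.$$

For example, suppose a monotone value function has range one and the theory's misspecification is $\delta$. Then there is a two-menu anomaly with margin at least $(1-o(1))\,\delta/\log_2(1/\delta)$, and the constant cannot be improved.

The proof rounds first lotteries up and second lotteries down to a grid of slightly more than $1/\delta$ quantiles. Dominance ensures that rounding does not lower the score, and one extra menu restores balance.

## 5 Conclusion

Against cumulative prospect theory, a search over two or three simple menus reveals the whole failure of expected utility. Against an unknown behavior, it may reveal only a logarithmic share, and adding menus improves the guarantee slowly and in steps. The bounds can also be read in reverse: an upper bound on the margins of all small anomalies gives an asymptotically sharp bound on how wrong the theory can be.

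The results have limits. They measure error in log-odds, and they establish that anomalies exist without bounding the cost of finding them. The extracted lotteries may have many outcomes. I have not determined the share in the transitions where $J$ is comparable to $n^k$, or the true second-order terms in Proposition 3.2.

## A Omitted Proofs

Products and quotients of vectors are taken coordinatewise. When dividing by a lottery $r$, I ignore coordinates with $r_j=0$. The numerators always vanish there.

### Proof of Proposition 2.1

By linear programming duality, the margin of given menus equals
$$\max\Big\{\sum_i\lambda_ig(p_i,q_i)\ :\ \sum_i|\lambda_i|\le1,\ \sum_i\lambda_i(p_i-q_i)=0\Big\}.\tag{1}$$
Reversing the menus with $\lambda_i<0$ and rescaling proves (i).

For (ii), normalize $u_1=0$. Each menu defines a closed convex set
$$\{u:|g(p,q)-u\cdot(p-q)|\le A_J\}\subset\mathbb R^{J-1}.$$
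Any $J$ of these sets intersect, so any finitely many do by Helly's theorem. The sets for the menus $(e_j,e_1)$ have compact intersection. Hence all the sets have a common point, and $A_\infty\le A_J$. The reverse inequality is immediate.

For (iii), take an optimal extreme point $\lambda$ of (1), with support $I$. Suppose the linear relations among $(p_i-q_i)_{i\in I}$ formed a space of dimension at least two. That space would contain some $\nu\ne0$ with $\sum_i\operatorname{sign}(\lambda_i)\nu_i=0$. Then $\lambda\pm\epsilon\nu$ would be feasible for small $\epsilon$, contradicting extremality.

So every relation is a multiple of $\lambda$. Each proper subset of $I$ therefore has linearly independent differences and can be fitted exactly. Thus $I$ is an anomaly, and by (1) it has the same margin. □

### Proof of Proposition 2.2

Suppose $1<o<J$. Draw $j>o$ with probability proportional to $v_j-v_{j-1}$, and draw $i<o$ with probability proportional to $v_{i+1}-v_i$. Let $T$ be the random linear map on lotteries that sends prizes at least $z_j$ to $z_J$, prizes at most $z_i$ to $z_1$, and all others to $z_o$. Then
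$$V(Tp)=(v_J-v_o)\,w^+(p_j+\dots+p_J)-(v_o-v_1)\,w^-(p_1+\dots+p_i),$$
so $\mathbb E\,V(Tp)=V(p)$.

Each $T$ preserves balance and mass. The score of any balanced list is therefore an average of scores of balanced lists on three prizes. On three prizes, $A_\infty=A_3$ by Proposition 2.1(ii). If $o=1$ or $o=J$, omit one of the draws, and only two prizes remain. □

### The tree construction

The next lemma gives the guarantees in Propositions 3.1 and 3.2(i). Its sampling step is in the spirit of Maurey's argument (Pisier, 1981). The use of sparse graphs to prove approximate linearity goes back to Kalton and Roberts (1983).

Subtract an optimal allowable function, so that $\|g\|=A_\infty$. Fix a balanced list of mass one and score $A$, which may be taken arbitrarily close to $A_\infty$. Regard it as a random menu $(P,Q)$ with
$$\mathbb EP=\mathbb EQ=r,\qquad \mathbb E\,g(P,Q)=A.$$

Fix integers $D\ge2$ and $t\ge1$. Each vertex of the infinite $D$-regular tree is independently *active* with probability $\epsilon$. An active vertex receives $m$ independent copies of $(P,Q)$, each with mass $\kappa=1/(m\epsilon)$. I use two designs:

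- The *dense* design has $\epsilon=1$ and $D=m+1$.
- The *sparse* design has $m=1$ and $D\ge3$.

Put
$$\zeta=\kappa\sqrt{J/(D-1)^{t-1}}.$$
Let $\theta=0$ in the dense design, and let $\theta=2\sum_{s\ge0}\min\{2,\sqrt{\kappa2^{-s}}\}$ in the sparse design.

**Lemma A.1.** At a fixed vertex $o$ there is a random balanced list with at most $D+m+1$ menus if $o$ is active, and at most $D$ menus otherwise. Its score $S$ and mass $M$ satisfy
$$\mathbb ES\ge A-2\zeta A_\infty,\tag{2}$$
$$\mathbb EM\le1+t+(t+2)\zeta+\theta,\tag{3}$$
$$\mathbb E[M\mathbf 1\{o\text{ active}\}]\le3+2\zeta+2t\epsilon.\tag{4}$$

*Proof.* Let $a_v$ and $b_v$ be the weighted sums of the first and second lotteries at vertex $v$. Both have mean $r$. Since $(y\cdot P)^2\le\sum_jP_jy_j^2$, and likewise for $Q$, both designs satisfy
$$\operatorname{Var}(y\cdot a_v),\ \operatorname{Var}(y\cdot b_v)\ \le\ \kappa\sum_jr_jy_j^2\qquad\text{for all }y\in\mathbb R^J.\tag{5}$$

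*Step 1: the list.* There are $N=D(D-1)^{t-1}$ vertices at distance $t$ from a given vertex. For every ordered pair $(v,w)$ at distance $t$, ship the vector $a_vb_w/(Nr)$ along the path from $v$ to $w$. For adjacent $v,v'$, let $\phi_{vv'}$ be the total shipped across the edge from $v$ to $v'$.

For each neighbor $v$ of $o$, form an *edge menu* from $(\phi_{vo},\phi_{ov})$ by adding a multiple of $e_1$ to the lighter vector until the masses agree. The list consists of these $D$ edge menus, the menus drawn at $o$, and one correction, defined next.

Let $\bar a,\bar b$ be the averages of $a_w,b_w$ over the vertices at distance $t$ from $o$. Shipments passing through $o$ cancel. So before the padding by $e_1$, the first vectors in the list minus the second vectors sum to
$$d=a_o(1-\bar b/r)-b_o(1-\bar a/r).$$
Padding changes this by a multiple of $e_1$ and makes its coordinates sum to zero. The result is $d'=d-(\sum_jd_j)e_1$.

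The *correction* is the weighted menu whose first vector is the negative part of $d'$ and whose second is the positive part. It balances the list and has mass $\|d'\|_1/2\le\|d\|_1$. It vanishes if $o$ is inactive. The list depends on finitely many vertices, so all random variables below take finitely many values.

*Step 2: the score.* The pair $(a_o,b_o)$ is independent of $(\bar a,\bar b)$. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\|d\|_1\le\sum_j\big(\mathbb E|\bar b_j-r_j|+\mathbb E|\bar a_j-r_j|\big)\le2\sum_j\sqrt{\kappa r_j/N}\le2\sqrt{\kappa J/N}\le2\zeta.$$
The last step uses $\kappa D\ge1$. The correction therefore has expected mass at most $2\zeta$ and expected score at least $-2\zeta A_\infty$.

The menus drawn at $o$ have expected mass one and expected score $A$. A tree automorphism exchanging $o$ with a neighbor preserves the law of the construction and reverses their edge menu. So each edge menu has expected score zero. This proves (2).

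*Step 3: the mass.* Fix a neighbor $v$ of $o$. Group the shipments that cross from $o$ to $v$ by the distance $s$ from their origin to $o$. This gives
$$|\phi_{ov}|=\frac1D\sum_{s=0}^{t-1}Z_s,\qquad Z_s=\sum_j\frac{\alpha_j\beta_j}{r_j}.$$
For each $s$, the vector $\alpha$ averages $a_w$ over $N_1=(D-1)^s$ vertices on the side of $o$. The vector $\beta$ averages $b_w$ over $N_2=(D-1)^{t-1-s}$ vertices on the side of $v$. They are independent, so $\mathbb EZ_s=1$. Moreover,
$$Z_s-1=W+(|\alpha|-1)+(|\beta|-1),\qquad W=\sum_j\frac{(\alpha_j-r_j)(\beta_j-r_j)}{r_j}.$$
Condition on $\beta$ and apply (5) twice:
$$\mathbb EW^2\le\frac\kappa{N_1}\sum_j\frac{\mathbb E(\beta_j-r_j)^2}{r_j}\le\frac{\kappa^2J}{N_1N_2}=\zeta^2.$$

In the dense design, $|\alpha|=|\beta|=1$. In the sparse design, nonnegativity and (5) with $y=(1,\dots,1)$ give
$$\mathbb E\big||\alpha|-1\big|\le\min\{2,\sqrt{\kappa/N_1}\},$$
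and similarly for $\beta$. In both designs, then, $\sum_s\mathbb E|Z_s-1|\le t\zeta+\theta$.

The masses $X=|\phi_{ov}|$ and $Y=|\phi_{vo}|$ have the same law, with mean $\mu=t/D$. The edge menu has mass $\max\{X,Y\}\le\mu+(X-\mu)^++(Y-\mu)^+$. Its expected mass is thus at most
$$\mu+\mathbb E|X-\mu|\le(t+t\zeta+\theta)/D.$$
Adding the $D$ edge menus, the menus drawn at $o$ and the correction proves (3).

For (4), bound each edge menu's mass by $X+Y$. Over the $D$ edges these bounds have expected total $2t$. Shipments starting or ending at $o$ account for $2$ of this. The remaining shipments are independent of whether $o$ is active, so they contribute $(2t-2)\epsilon$ to the left side of (4). The menus drawn at $o$ and the correction contribute at most $1+2\zeta$. □

### Proof of Proposition 3.1

The description-length example gives the upper bound on $\rho^V$.

For the lower bound, use the dense design with $t=k-1$. Then $\zeta=\sqrt{J/m^k}$, and the list has at most $2m+2\le n$ menus. Proposition 2.1(i) gives $S\le A_nM$. Take expectations, apply (2) and (3), and let $A\to A_\infty$:
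$$(1-2\zeta)A_\infty\le\big(k+(k+1)\zeta\big)A_n\le k(1+2\zeta)A_n.$$
The claim follows because $(1-2\zeta)/(1+2\zeta)\ge1-4\zeta$. □

### Proof of Proposition 3.2(i)

The cancellation example gives the left inequality and $\rho(2,J)=0$.

For the right inequality, I first show that $A_{h+1}\le A_h+2A_3$ for $h\ge3$. In a balanced list of $h+1$ menus, replace $(a_1,b_1)$ and $(a_2,b_2)$ by their sum. This leaves a balanced list of $h$ menus with the same mass. The score lost is that of the balanced list
$$(a_1,b_1),\quad(a_2,b_2),\quad(b_1+b_2,\,a_1+a_2),$$
whose mass is at most twice that of the original list. This proves the inequality, and hence $A_{n+2}\le5A_n$ for $n\ge3$.

Now use the sparse design with
$$D=n,\qquad\kappa=1/\epsilon=L+4,\qquad t=1+\Big\lceil\frac{\log(J\kappa^4)}{\log(n-1)}\Big\rceil.$$
Then $\zeta\le1/\kappa$, $t\le L+2+4\log_2\kappa$, and $\theta=O(\log\kappa)$. All implied constants here are absolute. Since $t=O(\kappa)$, the right side of (3) is $L+O(\log\kappa)$, and the right side of (4) is $O(1)$.

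We have $S\le A_nM$ when $o$ is inactive, and $S\le5A_nM$ when it is active. Taking expectations and letting $A\to A_\infty$ gives
$$(1-2/\kappa)A_\infty\le\big(L+O(\log\kappa)\big)A_n.$$
Since $\kappa\ge4$, we have $(1-2/\kappa)^{-1}\le1+4/\kappa$. Since also $L\le\kappa$, the result follows. □

### Proof of Proposition 3.2(ii)

The entropy example gives the left inequality. For the right one, I replace the tree by the butterfly network familiar from parallel routing. The difficulty is that flows can be paired into menus only if their masses agree exactly. Step 2 arranges this.

Take a balanced list $(\lambda_ip_i,\lambda_iq_i)_{i\le J}$ of mass one with common sum $r$. Write $\langle a,b\rangle=\sum_ja_jb_j/r_j$ and $[n]=\{1,\dots,n\}$.

For any mixture $\bar p=\sum_{i\le h}\mu_i\tilde p_i$ of $h$ lotteries,
$$\Big|V(\bar p)-\sum_i\mu_iV(\tilde p_i)\Big|\le(1+\log_nh)A_n.\tag{6}$$
Indeed, when $h\le n$, the list $(\mu_i\tilde p_i,\mu_i\bar p)_i$ and its reverse are balanced, so the left side is at most $A_n$. In general, mix in groups of $n$ over $\lceil\log_nh\rceil$ rounds.

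*Step 1: divide the first lotteries.* Lay the weights $\lambda_i$ end to end on $[0,1]$. Cut this interval into $n^t$ equal pieces, indexed by words $x\in[n]^t$. Piece $x$ defines a mixture $P_x$ of the $p_i$. Together these mixtures have at most $J+n^t\le2n^t$ components.

For $0\le s\le t$, let $P^s_x$ be the average of $P_{x'}$ over the words $x'$ that agree with $x$ in positions $s+1,\dots,t$. Thus $P^0_x=P_x$ and $P^t_x=r$. For each $s$, there are at most $n^{t-s}$ distinct vectors $P^s_x$.

*Step 2: divide the second lotteries.* For each word $y$ of length $s\le t$, I construct a nonnegative weight vector $\lambda^y$. The empty word gets $\lambda$, and $\lambda^y=\sum_{c\in[n]}\lambda^{yc}$ for $s<t$. The vectors $Q_y=n^s\sum_i\lambda^y_iq_i$ will satisfy
$$\langle P^s_x,Q_y\rangle=1\qquad\text{for every }x\in[n]^t.\tag{7}$$
For $s=0$ this holds because $Q_y=r$.

Suppose $\lambda^y$ has been constructed for a word of length $s-1$. Each $P^s_x$ is an average of vectors $P^{s-1}_{x'}$, so $\langle P^s_x,Q_y\rangle=1$. Consider nonnegative vectors $\lambda^{y1},\dots,\lambda^{yn}$ on the support of $\lambda^y$ that sum to $\lambda^y$ and satisfy (7) for $c\le n-1$. Condition (7) then holds for $c=n$ as well.

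These choices form a polytope, which is nonempty because it contains the equal split. It is defined by nonnegativity and at most
$$|\operatorname{supp}\lambda^y|+(n-1)n^{t-s}$$
equations. Choose a vertex, which has at most that many nonzero entries.

There are $n^{s-1}$ words of length $s-1$, so each level adds at most $n^t$ nonzero entries in total. The final vectors $Q_x$, for $x\in[n]^t$, therefore have at most $J+tn^t\le(t+1)n^t$ components together. Averaging (7) over $x$ gives $|Q_y|=1$, so each $Q_y$ is a lottery.

*Step 3: connect them.* Define
$$R^s_x=P^s_x\,Q_{x_1\cdots x_s}/r.$$
This is a lottery by (7), with $R^0_x=P_x$ and $R^t_x=Q_x$.

Fix $s\ge1$ and all letters of $x$ except the $s$-th. Averaged over that letter, both $R^{s-1}_x$ and $R^s_x$ equal $P^s_xQ_{x_1\cdots x_{s-1}}/r$. So the $n$ menus $(R^{s-1}_x,R^s_x)$, each with mass $1/n$, form a balanced list with score at most $A_n$. Averaging over the other letters and summing over $s$ gives
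$$n^{-t}\sum_x\big(V(P_x)-V(Q_x)\big)\le tA_n.$$

Finally, apply (6) to every $P_x$ and $Q_x$. By concavity of the logarithm and the component counts in Steps 1 and 2,
$$\sum_i\lambda_i\big(V(p_i)-V(q_i)\big)\le\big(t+2+\log_n2+\log_n(t+1)\big)A_n.$$
Taking the supremum over lists and using $\log_n2\le1$ completes the proof. □

### Proof of Observation 4.1

Restrict $u$ to be nondecreasing, and reverse menus so that the weights in the dual program (1) are nonnegative. The balance constraint becomes $u\cdot\sum_i\lambda_i(p_i-q_i)\le0$ for every nondecreasing $u$. For a list of mass one, this says that $\sum\lambda_iq_i$ stochastically dominates $\sum\lambda_ip_i$.

The quantile coupling then gives a Markov kernel $K$ that only moves prizes upward and carries $\sum\lambda_ip_i$ to $\sum\lambda_iq_i$. Replacing each $p_i$ by $p_iK$ balances the list and does not lower its score. So the restricted value is at most $A_n$. The reverse inequality is immediate. The Helly argument for $A_\infty=A_J$ applies unchanged to nondecreasing $u$. □

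### Proof of Proposition 4.1

*Lower bounds.* I claim that, for every integer $N\ge2$,
$$\sigma(n,\delta)\ \ge\ \rho(n,N+1)\,\frac{N-1/\delta}{N+1},\tag{8}$$
and likewise for $\sigma^V$ and $\rho^V$.

Let $g$ be monotone. Take a balanced list of mass one, with positive weights, score $A$ and common sum $r$. Let $F^{-1}$ be the quantile function of $r$. Put $y_0=z_1$ and $y_l=F^{-1}(l/N)$ for $1\le l\le N$. For $U$ uniform on $(0,1]$, set
$$X=F^{-1}(U),\qquad X^+=y_{\lceil NU\rceil},\qquad X^-=y_{\lceil NU\rceil-1}.$$
Then $X^-\le X\le X^+$. Let $K^\pm$ be the conditional law of $X^\pm$ given $X$.

Replace each menu $(p_i,q_i)$ by $(p_iK^+,q_iK^-)$. By monotonicity, the score does not fall. Counting multiplicities, the first lotteries now average to the uniform distribution on $y_1,\dots,y_N$, and the second to the uniform distribution on $y_0,\dots,y_{N-1}$. Append, with mass $1/N$, the menu whose first lottery pays $y_0$ for sure and whose second pays $y_N$ for sure.

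The new list is balanced and uses at most $N+1$ prizes. It has mass $1+1/N$ and score at least $A-\|g\|/N$. Let $g'$ be the restriction of $g$ to these prizes. Then
$$A_n(g)\ge A_n(g')\ge\rho(n,N+1)A_\infty(g')\ge\rho(n,N+1)\,\frac{NA-\|g\|}{N+1}.$$
Let $A\to A_\infty(g)$ and use $\|g\|\le A_\infty(g)/\delta$ to obtain (8). The restriction of a value-based behavior is value-based, so the same argument covers $\sigma^V$.

For part (i), take $N=\lceil\sqrt{n^k/\delta}\,\rceil$. Then $\delta N\to\infty$ and $N/n^k\to0$, so Proposition 3.1 applies. For part (ii), take $N=\lceil\delta^{-1}\log(1/\delta)\rceil$ and apply Proposition 3.2.

*Upper bounds.* Suppose a behavior $g_0$ changes by at most $B\tau$ whenever probability $\tau$ is moved between two prizes in one lottery. Then $\|g_0\|\le B$, since $g_0(p,p)=0$. The behavior
$$g(p,q)=g_0(p,q)+B\sum_jj\,(p_j-q_j)$$
is monotone and satisfies $\|g\|\le BJ$. It has the same $A_n$ and $A_\infty$ as $g_0$, and it is value-based if $g_0$ is.

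For part (i), let $g_0$ be the description-length example with $J=\lfloor1/(2\delta)\rfloor$. Its value function is a minimum of linear functions with coefficients in $[0,k]$, so we may take $B=k$. Eventually $J\ge n^{k-1}$, and then
$$A_\infty\ge k-1\ge k/2\ge\delta\|g\|.$$
Therefore $\sigma\le\sigma^V\le1/(k-n^{k-1}/J)$, which tends to $1/k$.

For part (ii), take $J=\lfloor1/(5\delta)\rfloor$. In the entropy and cancellation examples, replace $\psi$ by
$$\tilde\psi(x)=x\min\{\log(1/|x|),\,2\log J\}.$$
On $[-1,1]$, this function is within $J^{-2}$ of $\psi$ and has Lipschitz constant at most $2\log J$. Each behavior therefore changes by at most $2/J$, and we may take $B=4\log J$. For small $\delta$, both examples satisfy
$$A_\infty\ \ge\ \log(J-1)-2/J\ \ge\ \tfrac45\log J\ \ge\ \delta\|g\|.$$

The entropy example has $A_n\le\log n+2/J$, and the cancellation example has $A_{n+1}\le\log n+2/J$. Since $\log(J-1)\sim\log(1/\delta)$, these bounds match the lower bounds. □
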